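\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the Choo--Wong Inner Bound for the 3-Receiver Broadcast Channel with Confidential Messages:\\ Counterexamples and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Choo and Wong (2009) is an inner bound to the rate-equivocation region of the 3-receiver broadcast channel with 3 degraded message sets, where receiver 3 is a wiretapper. The theorem is false as printed, so it has no proof at its printed strength. Its derivation uses two relations that are missing from the statement: each confidential rate exceeds its equivocation rate by a prescribed amount, and $I(U_3;Y_3|U_2)=0$. We prove the theorem under these two relations and show by examples that neither can be omitted. This follows from a corrected inner bound, valid for all finite channels and all auxiliary distributions of the original form. The proof is short and self-contained. One counting estimate serves the three decoders and the wiretapper, random permutations of the message bits provide the secrecy, and no Fourier--Motzkin elimination is needed. The corrected bound also refutes the printed outer bound to the rate-equivocation region. It recovers the known region for a single confidential message sent to two receivers that are both less noisy than the wiretapper.
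\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{broadcast} signal reaches receivers that are entitled to different parts of its content. Wyner \cite{wyner} measured the protection of a message by its equivocation, that is, its entropy given the wiretapper's observation. Csisz\'ar and K\"orner \cite{ck} found the trade-off between rates and equivocation for the 2-receiver broadcast channel (BC) with a common and a confidential message.

For three receivers and no secrecy, Nair and El Gamal \cite{neg} gave an inner bound with degraded message sets. It combines superposition, Marton coding \cite{marton} and indirect decoding; a one-shot quantum version appears in \cite{shh}. Choo and Wong \cite{cw} made receiver 3 a wiretapper and added double-binning and code partitioning to this scheme. Their main result is the inner bound \cite[Theorem 1]{cw}. Chia and El Gamal \cite{chia} treated three receivers with a single confidential message. Later tools for secrecy proofs include output statistics of random binning \cite{osrb} and hashing in front of a broadcast code \cite{mh,hm}. Goldfeld {\em et al.}~\cite{gkp} pointed out a difficulty in equivocation calculations for Marton codes, namely showing that the selected indices are nearly uniform. We know of no other proof of \cite[Theorem 1]{cw}, and of no earlier correction.

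Our aim was a simpler proof of that theorem at full strength. This cannot be met, because the printed region contains tuples that no code achieves. The argument in \cite{cw} uses two relations, called (A) and (B) below, which do not follow from its hypotheses. We prove an inner bound that needs neither of them (Theorem \ref{thm1}), and deduce the statement of Choo and Wong under (A) and (B) (Corollary \ref{cor1}). We then show that their statement is false under either relation alone (Theorem \ref{thm2}).

The argument in \cite{cw} bounds its error events one at a time and passes through a Fourier--Motzkin elimination. It then makes four equivocation calculations, using three auxiliary decoders at the wiretapper. Here the auxiliary rates are written down explicitly, and the codebook has no secrecy partitions. A single estimate counts the wrong messages that look typical to a receiver. At the wiretapper, this estimate and Bayes' rule bound two posterior probabilities, and a collision bound turns these into all three equivocation rates. The selected Marton indices need not be nearly uniform. Besides the sizes of type classes, we use only the inequalities of Markov and Chebyshev.

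The individual devices are known. The codebook and indirect decoding are from \cite{neg}, and the second-moment covering argument is from \cite{egvdm}. Paying a constant factor to remove the effect of codeword selection is in the spirit of \cite{mlk}. Counting the wiretapper's list follows \cite[Lemma 1]{chia}. The last step is privacy amplification \cite{bbcm}, arranged as in \cite{mh,hm}, so that one message may help to hide another.

Section \ref{model} fixes the model and Section \ref{bounds} states the results. Section \ref{inner} contains the whole proof of the inner bound. Section \ref{outer} contains the converse arguments, including the counterexamples, and Section \ref{concl} concludes.

\section{The 3-Receiver BC with Degraded Message Sets}\label{model}
All alphabets are finite, logarithms are to base 2, and $[r]^+=\max\{r,0\}$. Bold letters denote sequences of length $n$, with $\mathbf Y^i=(Y_1,\dots,Y_i)$ and $\tilde{\mathbf Y}^i=(Y_i,\dots,Y_n)$. The channel $p(y_1,y_2,y_3|x)$ is memoryless.

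The messages $W_0,W_1,W_2$ are independent and uniform. An encoder, which may be stochastic, maps them to $\mathbf X$. Receiver 1 estimates $(W_0,W_1,W_2)$, receiver 2 estimates $(W_0,W_1)$, and receiver 3 estimates $W_0$. A nonnegative tuple $(R_0,R_1,R_{1e},R_2,R_{2e})$ is {\em achievable} if some sequence of codes has message rates tending to $R_0,R_1,R_2$, error probability tending to zero, and
\begin{equation}\label{secrecy}
\begin{gathered}
H(W_1|\mathbf Y_3)\ge nR_{1e}-o(n),\qquad H(W_2|\mathbf Y_3)\ge nR_{2e}-o(n),\\
H(W_1,W_2|\mathbf Y_3)\ge n(R_{1e}+R_{2e})-o(n).
\end{gathered}
\end{equation}
These are the secrecy conditions of \cite[(5)]{cw}. The {\em rate-equivocation region} $\mathcal R$ is the closure of the set of achievable tuples. Deleting $W_2$ gives the model with 2 degraded message sets that is called Type 2 in \cite{cw}.

\section{Bounds to the Rate-Equivocation Region}\label{bounds}
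\subsection{The 3-Receiver BC with 3 Degraded Message Sets}
As in \cite{cw}, fix a distribution $p(u_1,u_2,u_3,x)$ with the Markov chains
\begin{equation}\label{markov}
U_1\to U_2\to(U_3,X),\qquad U_1\to U_3\to(U_2,X),
\end{equation}
and let the channel generate $(Y_1,Y_2,Y_3)$ from $X$. Put
\[
R_1'=I(U_2;Y_3|U_1),\qquad R_2'=I(X;Y_3|U_2),
\]
so that $R_1'+R_2'=I(X;Y_3|U_1)$. For a nonnegative triple $T=(T_0,T_1,T_2)$, define
\begin{equation}\label{aux}
\begin{aligned}
L_2&=\min\{I(U_2;U_3|U_1),\ I(U_2;Y_2|U_1)-T_1,\ I(U_2;Y_2)-T_0-T_1\},\\
L_3&=I(U_2;U_3|U_1)-L_2,\\
\sigma&=I(U_3;Y_3)-T_0-L_3 .
\end{aligned}
\end{equation}
Thus receiver 2 bears as much of Marton's binning cost as it can, receiver 3 bears the rest, and $\sigma$ is the rate left over in $U_3$. Consider the conditions
\begin{subequations}\label{rate}
\begin{gather}
T_0+T_1\le I(U_2;Y_2),\qquad T_0+T_1+T_2\le I(X;Y_1),\label{rate1}\\
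\max\{0,\ T_2-I(X;Y_1|U_2,U_3),\ T_1+T_2-I(X;Y_1|U_3)\}\le\sigma .\label{rate2}
\end{gather}
\end{subequations}
For $T=(R_0,R_1,R_2)$ these are exactly the eleven rate inequalities of \cite[Theorem 1]{cw}. Indeed, $\sigma$ is a minimum of three terms, so \eqref{rate2} stands for nine inequalities. In the numbering of \cite{cw}, the first entry of the maximum gives (6c), the second part of (6g), and (6h). The second gives (6i), the third part of (6j), and (6k). The third gives the first part of (6j), (6l), and (6m). The remaining two are \eqref{rate1}.

Call $(R_0,R_1,R_{1e},R_2,R_{2e})$ a {\em CW tuple} if $T=(R_0,R_1,R_2)$ satisfies \eqref{rate}, if $0\le R_{1e}\le R_1$ and $0\le R_{2e}\le R_2$, and if
\begin{subequations}
\begin{align}
R_{1e}+R_1'&\le\min\{I(U_2;Y_2|U_1),\ I(X;Y_1|U_3)-R_2'\},\label{cw1}\\
R_{2e}+R_2'&\le I(X;Y_1|U_2),\label{cw2}\\
R_{1e}+R_{2e}+R_1'+R_2'&\le I(X;Y_1|U_1),\label{cw3}\\
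R_2'&\le I(X;Y_1|U_2,U_3).\label{cw4}
\end{align}
\end{subequations}
The assertion of \cite[Theorem 1]{cw} is that every CW tuple lies in $\mathcal R$. Its proof also uses
\begin{gather}
R_1=R_{1e}+R_1',\qquad R_2=R_{2e}+R_2',\tag{A}\\
I(U_3;Y_3|U_2)=0.\tag{B}
\end{gather}
Relation (A) is substituted in the elimination that ends \cite[Section IV-A]{cw}. Relation (B) appears in \cite[Section IV-C]{cw} in the form $I(X;Y_3|U_2)=I(X;Y_3|U_1,U_2,U_3)$.

The following bound assumes neither. In it, $T$ denotes the rates of the codebook, which may differ from the rates of the messages.

\begin{theorem}\label{thm1}
Let $p$ satisfy \eqref{markov}, and let the nonnegative triple $T$ satisfy \eqref{rate} and
\begin{equation}\label{layer}
\begin{gathered}
T_1\le\min\{I(U_2;Y_2|U_1),\ I(X;Y_1|U_3)\},\\
T_2\le I(X;Y_1|U_2),\qquad T_1+T_2\le I(X;Y_1|U_1).
\end{gathered}
\end{equation}
Put $\Delta=[I(U_3;Y_3|U_2)-\sigma]^+$. Then $\mathcal R$ contains every nonnegative tuple with $R_{1e}\le R_1$, $R_{2e}\le R_2$ and
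\begin{subequations}
\begin{align}
R_0+\dots+R_j&\le T_0+\dots+T_j,\qquad j=0,1,2,\label{transfer}\\
R_{1e}&\le[T_1-R_1'-\Delta]^+,\label{e1}\\
R_{1e}+R_{2e}&\le[T_1+T_2-R_1'-R_2']^+.\label{e12}
\end{align}
\end{subequations}
If $(R_0,R_1,R_2)=T$, deterministic encoders suffice.
\end{theorem}
\begin{IEEEproof}
The code and its error analysis are in Section \ref{ach}, and the equivocation is bounded in Section \ref{eqv}.
\end{IEEEproof}

\begin{corollary}\label{cor1}
Under (A) and (B), every CW tuple lies in $\mathcal R$. Under (A) alone, this holds after $R_{1e}$ is replaced by $[R_{1e}-\Delta]^+$, with $\Delta$ evaluated at $T=(R_0,R_1,R_2)$. Condition \eqref{cw4} is not needed in either case.
\end{corollary}
\begin{IEEEproof}
Take $T=(R_0,R_1,R_2)$. By (A), conditions \eqref{cw1}--\eqref{cw3} imply \eqref{layer}, and the right sides of \eqref{e1} and \eqref{e12} equal $[R_{1e}-\Delta]^+$ and $R_{1e}+R_{2e}$. Since $\sigma\ge0$, (B) gives $\Delta=0$.
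\end{IEEEproof}

Under (A) and (B), the same $T$ also gives the tuple $(R_0,R_{1e},R_{1e},R_{2e},R_{2e})$. So the rates $R_1'$ and $R_2'$ of \cite{cw} may be read either as message bits or as dummy bits.

\begin{theorem}\label{thm2}
There are finite channels with each of the following properties.
\begin{enumerate}
\item Some CW tuple lies outside $\mathcal R$ although (B) holds.
\item Some CW tuple lies outside $\mathcal R$ although (A) holds.
\item $Y_1$ is more capable than $Y_3$, and some tuple of $\mathcal R$ violates the outer bound \cite[Theorem 2]{cw}.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The three channels are given in Section \ref{examples}.
\end{IEEEproof}

\subsection{The 3-Receiver BC with 2 Degraded Message Sets}
Recall that $Y_k$ is less noisy than $Y_3$ if $I(U;Y_k)\ge I(U;Y_3)$ for every $p(u,x)$. The next case was solved by Chia and El Gamal \cite{chia}. We include it because Theorem \ref{thm1} is tight there, whereas the region printed in \cite[Corollary 3]{cw} can be too large.

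\begin{corollary}\label{cor2}
If $Y_1$ and $Y_2$ are both less noisy than $Y_3$, the rate-equivocation region of the Type 2 model is the closure of the set of nonnegative $(R_0,R_1,R_{1e})$ such that, for some $p(u,x)$ and both $k=1,2$,
\[
R_0\le I(U;Y_3),\qquad R_{1e}\le R_1\le I(X;Y_k|U),\qquad R_{1e}\le I(X;Y_k|U)-I(X;Y_3|U).
\]
\end{corollary}
\begin{IEEEproof}
In Theorem \ref{thm1}, take $U_1=U_3=U$, $U_2=(U,X)$ and $T=(I(U;Y_3),\min_kI(X;Y_k|U),0)$. The less noisy conditions give \eqref{rate1}. Then $L_2=L_3=\sigma=\Delta=0$, and \eqref{rate2} and \eqref{layer} hold. The converse is in Section \ref{type2}.
\end{IEEEproof}

\section{Inner Bound for the 3-Receiver BC with 3 Degraded Message Sets}\label{inner}
\subsection{Proof of Achievability}\label{ach}
Choose $n$-types $p_n\to p$ supported within the support of $p$. Call a tuple of sequences {\em typical} if its joint type is within total variation $\epsilon_n$ of the law of the corresponding random variables, and uses no letter of probability zero. Let $\epsilon_n\to0$ so slowly that words of joint type $p_n$, together with their channel outputs, are typical with probability $1-o(1)$.

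We use the usual type counts \cite[Ch.~2]{ckbook}. For tuples of variables $S$ and $V$, a sequence $\mathbf s$ of the type prescribed by $p_n$ has $2^{nH(V|S)+o(n)}$ {\em completions}, meaning sequences $\mathbf v$ for which $(\mathbf s,\mathbf v)$ has the type prescribed by $p_n$. At most $2^{nH(V|S)+o(n)}$ sequences $\mathbf v$ are typical with a given $\mathbf s$; here $S$ and $V$ may include outputs. Dividing, we see that a uniformly random completion $\mathbf V$ of $\mathbf s$ satisfies
\begin{equation}\label{count}
\Pr\{(\mathbf s,\mathbf V,\mathbf y_k)\text{ is typical}\}\le2^{-nI(V;Y_k|S)+o(n)},
\end{equation}
uniformly in $\mathbf s$ and $\mathbf y_k$.

\underline{Codebook generation:} By \eqref{aux}, \eqref{rate} and \eqref{layer}, the numbers $L_2$, $L_3$ and $\tau=\min\{\sigma,T_2\}$ are nonnegative, and
\begin{equation}\label{tau}
T_2-\tau\le I(X;Y_1|U_2,U_3),\qquad T_1+T_2-\tau\le I(X;Y_1|U_3).
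\end{equation}
Fix $\delta\in(0,1)$. The codebook carries a bit string $m=(m_0,m_1,m_2)$, with $m_2=(m_2',m_2'')$. The parts $m_0,m_1,m_2',m_2''$ have nominal rates $T_0,T_1,\tau,T_2-\tau$, and a part of nominal rate $r$ has $\lfloor n(1-\delta)r\rfloor$ bits.

Draw the words $\mathbf u_1(m_0)$ independently and uniformly from their type class. For each of them, draw independent uniform completions
\[
\mathbf u_2(m_0,m_1,i),\quad 1\le i\le N_2,\qquad\text{and}\qquad\mathbf u_3(m_0,m_2',j),\quad 1\le j\le N_3.
\]
Call an index $t=(m,i,j)$ {\em valid} if its three words have the joint type prescribed by $p_n$. For each valid $t$, draw an independent uniform completion $\mathbf x(t)$ of these three words.

An index is valid with probability $\pi=2^{-nI(U_2;U_3|U_1)+o(n)}$. By symmetry under permutations of the $n$ positions, the probability is still $\pi$ given $\mathbf u_1$ and either one of $\mathbf u_2,\mathbf u_3$. Choose
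\[
N_2=\lceil2^{nL_2}\rceil,\qquad N_3=\lceil n/(\pi N_2)\rceil=2^{nL_3+o(n)}.
\]
The mean number of valid indices for a given $m$ is then $\mu=\pi N_2N_3$, and $n\le\mu\le2^{o(n)}$. For each $m$, select one of its valid indices $t$ uniformly, and let $\mathbf x(t)$ be the codeword of $m$. If there is none, use a fixed sequence. These selections are part of the codebook.

\underline{Encoding:} We specify how the messages are read off from $m$.
\begin{enumerate}
\item Remove the first $a_0$ bits of $m_0$. They form $w_0$.
\item Append $m_1$ to what remains of $m_0$, apply a permutation $\phi$, and remove the first $a_1$ bits. They form $w_1$.
\item Append $m_2$ to what remains, apply a permutation $\psi_{w_1}$, and remove the first $a_2$ bits. They form $w_2$.
\end{enumerate}
Here $\phi$ and the $\psi_{w_1}$ are independent uniformly random permutations of the set of all bit strings of the relevant length. The number $a_j$ is the smaller of $\lfloor nR_j\rfloor$ and the number of bits available at that step. By \eqref{transfer},
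\begin{equation}\label{length}
nR_j\ge a_j\ge nR_j-n\delta(T_0+T_1+T_2)-4 .
\end{equation}
If $d$ denotes the bits left at the end, then $m\mapsto(w_0,w_1,w_2,d)$ is a bijection. The encoder draws $d$ uniformly, inverts the bijection, and sends the codeword of the resulting string $M$. Hence $M$ is uniform and independent of the codebook and the permutations. If $(R_0,R_1,R_2)=T$, then $d$ is empty and the encoder is deterministic.

\underline{Decoding:} Each receiver forms a list.
\begin{enumerate}
\item Receiver 1 lists $m$ if the four words of some valid $(m,i,j)$ are typical with $\mathbf y_1$.
\item Receiver 2 lists $(m_0,m_1)$ if $(\mathbf u_1(m_0),\mathbf u_2(m_0,m_1,i),\mathbf y_2)$ is typical for some $i$.
\item Receiver 3 lists $m_0$ if $(\mathbf u_1(m_0),\mathbf u_3(m_0,m_2',j),\mathbf y_3)$ is typical for some $m_2',j$.
\end{enumerate}
A receiver whose list consists of the true entry alone can read off its messages.

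We first remove the effect of the selection. For fixed $m$, the events that $(m,i,j)$ is valid are pairwise independent, by the symmetry noted above. By Chebyshev's inequality, fewer than $\mu/2$ of them occur with probability at most $4/\mu$. Otherwise each valid index is selected with probability at most $2/\mu$. Let $\Pr_t$ be the law under which the words are conditioned on $t$ being valid and $\mathbf x(t)$ is sent. For any event $\mathtt E$ determined by the words, the sent index and the outputs,
\begin{equation}\label{select}
\Pr(\mathtt E)\le\frac4\mu+\max_m\frac2\mu\sum_{i,j}\pi\Pr\nolimits_{(m,i,j)}(\mathtt E)\le\frac4n+2\max_t\Pr\nolimits_t(\mathtt E).
\end{equation}

So we may work under $\Pr_t$, where the true entries are listed with probability $1-o(1)$. Condition on the words of $t$ and on the outputs. Classify each competing index by the set $S$ of auxiliary words that it shares with $t$, that is, those with the same codebook address. Its other words keep their original law given the shared ones.

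At receivers 2 and 3, the unshared words under test form a uniform completion of the shared ones, so \eqref{count} applies directly. At receiver 1 the same is true once we condition on the competitor being valid. Fix $\hat m\ne m$. If $S=(U_1,U_2,U_3)$, then $\hat m$ has at most one index of class $S$. For any other $S$ it has at most $N_2N_3$ such indices, each valid with probability $\pi$. Since $\mu=2^{o(n)}$, for every $k$,
\begin{equation}\label{key}
\Pr\nolimits_t\{\hat m\text{ has a valid index of class $S$ typical with }\mathbf Y_k\}\le2^{-nI(X;Y_k|S)+o(n)}.
\end{equation}

The table lists all classes. In it, $\rho$ is the nominal rate of the listed parts that can differ from the true ones, and $\lambda$ is the rate of the further search at receivers 2 and 3. The last column is the exponent $J$ from \eqref{count} or \eqref{key}, simplified by \eqref{markov}.
\[
\begin{array}{c|l|l|l|l}
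\text{receiver}&S&\rho&\lambda&J\\ \hline
1&\emptyset&T_0+T_1+T_2&0&I(X;Y_1)\\
1&U_1&T_1+T_2&0&I(X;Y_1|U_1)\\
1&U_1,U_2&T_2&0&I(X;Y_1|U_2)\\
1&U_1,U_3&T_1+T_2-\tau&0&I(X;Y_1|U_3)\\
1&U_1,U_2,U_3&T_2-\tau&0&I(X;Y_1|U_2,U_3)\\
2&\emptyset&T_0+T_1&L_2&I(U_2;Y_2)\\
2&U_1&T_1&L_2&I(U_2;Y_2|U_1)\\
3&\emptyset&T_0&\tau+L_3&I(U_3;Y_3)
\end{array}
\]
Every row has $\rho+\lambda\le J$, by \eqref{aux}, \eqref{rate1}, \eqref{layer}, \eqref{tau} and $\tau\le\sigma$. If $\rho=0$, the row contributes no wrong entry. Otherwise its expected number of wrong entries is at most
\[
2^{n((1-\delta)\rho+\lambda-J)+o(n)}\le2^{-n\delta\rho+o(n)}\to0 .
\]
By \eqref{select}, the error probability averaged over the code tends to zero.

\subsection{Equivocation Calculation}\label{eqv}
Give the wiretapper $Z=(M_0,\mathbf Y_3)$. Write $P(\cdot|\cdot)$ for a conditional probability given the codebook and the permutations, evaluated at the values that actually occur. Write $\xi\lesssim2^{-nr}$ if $\xi\le2^{-n(r-c\delta)}$ with probability $1-o(1)$, for a constant $c$ independent of $n$ and $\delta$. We first show that
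\begin{equation}\label{post}
\beta:=P(M_1,M_2|Z)\lesssim2^{-n(R_{1e}+R_{2e})},\qquad\alpha:=P(M_1|Z)\lesssim2^{-nR_{1e}} .
\end{equation}
Both bounds use the following observation. Suppose that, with probability $1-o(1)$, a variable $V$ lies in a list of at most $K$ values determined by $V'$ and the codebook. Then $P(V|V')\ge1/(nK)$ with probability $1-o(1)$, because the less likely members of such a list have total conditional probability at most $1/n$.

With probability $1-o(1)$, the sent words are typical with $\mathbf Y_3$. Then $p(\mathbf Y_3|\mathbf X)=2^{-nH(Y_3|X)+o(n)}$, and $\mathbf Y_3$ is one of at most $2^{nH(Y_3|U_1)+o(n)}$ sequences typical with $\mathbf u_1(M_0)$. Bayes' rule and the observation give
\begin{equation}\label{beta}
\beta=\frac{P(M_1,M_2)\,p(\mathbf Y_3|\mathbf X)}{P(\mathbf Y_3|M_0)}\lesssim2^{-nE},\qquad E=T_1+T_2-R_1'-R_2' .
\end{equation}

Next, list all $\hat m_2$ such that $(M_0,M_1,\hat m_2)$ has a valid index typical with $\mathbf Y_3$. This list contains $M_2$ with probability $1-o(1)$. Apply \eqref{key} with $k=3$. The two classes that share $U_1$ but not $U_3$ involve at most $2^{nT_2}$ strings, with exponent at least $I(X;Y_3|U_2)$. The two that share $U_3$ involve at most $2^{n(T_2-\tau)}$ strings, with exponent at least $I(X;Y_3|U_2,U_3)$. Since $T_2-\tau=[T_2-\sigma]^+$, the mean list size under $\Pr_t$ is at most $2^{n\ell+o(n)}$, where
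\[
\ell=\max\{0,\ T_2-I(X;Y_3|U_2),\ T_2-\sigma-I(X;Y_3|U_2,U_3)\}=[T_2-R_2'+\Delta]^+ .
\]
By Markov's inequality and \eqref{select}, the list has size at most $2^{n\ell+o(n)}$ with probability $1-o(1)$. The observation now gives
\begin{equation}\label{alpha}
\alpha=\frac{\beta}{P(M_2|M_1,Z)}\lesssim2^{-n(E-\ell)},\qquad E-\ell=\min\{E,\ T_1-R_1'-\Delta\}.
\end{equation}
As $\alpha,\beta\le1$, the bounds \eqref{post} follow from \eqref{beta}, \eqref{alpha}, \eqref{e1} and \eqref{e12}.

It remains to pass from $M$ to the messages. Take two distinct strings with the same $m_0$. If their parts $m_1$ differ, they yield the same $w_1$ with probability at most $2^{-a_1}$. In all cases, given $\phi$, they yield the same $w_2$ with probability at most $2^{-a_2}$: they are fed either to independent permutations, or to one permutation as distinct inputs. Fix the codebook, $M$ and $\mathbf Y_3$, which are independent of the permutations and determine $\alpha$ and $\beta$. Summing the posterior over the strings that collide with $M$, and averaging over the permutations, we get
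\begin{align*}
\mathbb E\,P(W_1|Z)&\le\alpha+2^{-a_1},\\
\mathbb E\,P(W_2|Z)&\le\beta+2^{-a_2},\\
\mathbb E\,P(W_1,W_2|Z)&\le\beta+(\alpha+2^{-a_1})\,2^{-a_2}.
\end{align*}
Each posterior exceeds $n$ times its bound with probability at most $1/n$. By \eqref{length}, \eqref{post}, $R_{1e}\le R_1$ and $R_{2e}\le R_2$,
\begin{equation}\label{final}
P(W_1|Z)\lesssim2^{-nR_{1e}},\qquad P(W_2|Z)\lesssim2^{-nR_{2e}},\qquad P(W_1,W_2|Z)\lesssim2^{-n(R_{1e}+R_{2e})}.
\end{equation}

Fix a codebook and permutations for which, with probability $1-o(1)$, all receivers decode correctly and the three bounds \eqref{final} hold. For this code,
\[
H(W_1|\mathbf Y_3)\ge H(W_1|Z)=\mathbb E[-\log P(W_1|Z)]\ge n(R_{1e}-c\delta)-o(n),
\]
and likewise for $W_2$ and $(W_1,W_2)$. Thus \eqref{secrecy} holds up to $O(\delta)$ in rate, and by \eqref{length} the message rates are within $O(\delta)$ of their targets. Since $\mathcal R$ is closed, letting $\delta\to0$ proves Theorem \ref{thm1}.

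\section{Outer Bounds for the 3-Receiver BC with Degraded Message Sets}\label{outer}
\subsection{Proof of Theorem \ref{thm2}}\label{examples}
Let $G$ be a uniformly random subset of $\{1,\dots,n\}$, independent of $(W_0,\mathbf A)$, and let $\mathbf A_G$ be the restriction of the sequence $\mathbf A$ to $G$. The complement of $G$ has the same law as $G$, so subadditivity of entropy gives
\begin{equation}\label{half}
H(\mathbf A_G|W_0,G)\ge\tfrac12H(\mathbf A|W_0).
\end{equation}
The two converse bounds below hold for all encoders, including stochastic ones.

\underline{Part 1:} Let $X$ be a bit and $Y_1=Y_3=X$. Let $Y_2$ be $X$ erased with probability $1/2$, and let $G$ be the set of unerased positions. Fano's inequality at receiver 1 gives $H(\mathbf X|W_0)\ge nR_2-o(n)$. At receiver 2, it gives
\[
nR_0-o(n)\le I(W_0;\mathbf X_G|G)\le\tfrac n2-\tfrac12H(\mathbf X|W_0),
\]
by \eqref{half}. Hence $2R_0+R_2\le1$ on $\mathcal R$.

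Now take $U_1=U_2=U_3=X$ uniform. All the conditional mutual informations vanish, so (B) holds. Also $I(U_2;Y_2)=1/2$ and $I(U_3;Y_3)=I(X;Y_1)=1$. The tuple
\[
(R_0,R_1,R_{1e},R_2,R_{2e})=(\tfrac12,0,0,\tfrac12,0)
\]
has $\sigma=1/2$ and is a CW tuple, but $2R_0+R_2=3/2$.

\underline{Part 2:} Let $X=(A,B,C)$ consist of three bits, with $Y_1=X$ and $Y_2=A$. An independent state $F$ equals $0$, $1$ or $\mathsf e$ with probabilities $1/4$, $1/4$ and $1/2$. Receiver 3 sees $F$. It also sees $B$ if $F=0$, and $A\oplus B$ if $F=1$. Write $\mathbf Y_3=(\mathbf F,\mathbf V)$, where $\mathbf V$ holds the bits seen on $G=\{i:F_i\ne\mathsf e\}$. Receivers 2 and 3 both decode $W_0$, so
\[
H(\mathbf A|W_0)\le n-nR_0+o(n),\qquad H(\mathbf V|W_0,\mathbf F)\le\tfrac n2-nR_0+o(n).
\]
Exchanging the states $0$ and $1$ preserves the law of $\mathbf F$ and turns $\mathbf V$ into $\mathbf V\oplus\mathbf A_G$. Therefore
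\[
H(\mathbf A_G|W_0,\mathbf Y_3)\le H(\mathbf V\oplus\mathbf A_G|W_0,\mathbf F)=H(\mathbf V|W_0,\mathbf F).
\]
Since $W_0$ is decodable from $\mathbf Y_3$ and $W_1$ from $\mathbf A$, Fano's inequality and \eqref{half} give
\begin{align*}
nR_{1e}&\le H(\mathbf A|W_0,\mathbf Y_3)+o(n)\\
&\le H(\mathbf A_G|W_0,\mathbf Y_3)+H(\mathbf A|W_0,G,\mathbf A_G)+o(n)\\
&\le(\tfrac n2-nR_0)+\tfrac12(n-nR_0)+o(n).
\end{align*}
Hence $R_{1e}+\frac32R_0\le1$ on $\mathcal R$.

Now take $X$ uniform, $U_1$ constant, $U_2=A$ and $U_3=B$. Then
\begin{gather*}
I(U_2;Y_2)=1,\qquad I(U_3;Y_3)=\tfrac14,\qquad I(U_2;U_3)=0,\qquad R_1'=0,\qquad R_2'=\tfrac12,\\
I(X;Y_1)=3,\qquad I(X;Y_1|U_2)=I(X;Y_1|U_3)=2,\qquad I(X;Y_1|U_2,U_3)=1.
\end{gather*}
For the tuple
\[
(R_0,R_1,R_{1e},R_2,R_{2e})=(\tfrac14,\tfrac34,\tfrac34,1,\tfrac12),
\]
condition \eqref{rate1} reads $1\le1$ and $2\le3$, and both sides of \eqref{rate2} are zero. Conditions \eqref{cw1}--\eqref{cw4} read $\frac34\le1$, $1\le2$, $\frac74\le3$ and $\frac12\le1$. So this is a CW tuple, and it satisfies (A). But $R_{1e}+\frac32R_0=9/8$.

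This example explains the term $\Delta$. The calculation in \cite[Section IV-C]{cw} bounds the leakage about $\mathbf U_2$ by about $nI(U_2;Y_3|U_1)$, as if $\mathbf U_3$ were fresh noise. Here $W_0$ uses up the whole rate of $\mathbf U_3$, and a wiretapper who knows $\mathbf U_3$ can subtract it.

\underline{Part 3:} Let $X$ be a bit and $Y_1=Y_2=X$. Let $Y_3$ be $X$ erased with probability $1/2$, so that $Y_1$ is more capable than $Y_3$. Apply Theorem \ref{thm1} with $U_1,U_3$ constant, $U_2=X$ uniform and $T=(0,1,0)$. It shows that $(0,\frac12,0,\frac12,\frac12)\in\mathcal R$; here $W_1$ hides $W_2$, and no dummy bits are used. On the other hand, \cite[(10e), (10g)]{cw} require
\[
R_{2e}\le I(X;Y_1|U_2)-I(X;Y_3|U_2)=\tfrac12H(X|U_2),\qquad R_1\le I(U_2;Y_1)\le1-H(X|U_2)
\]
for some $U_2$. These imply $R_1+2R_{2e}\le1$, whereas our tuple gives $3/2$.

The same channel refutes \cite[Corollary 3]{cw}. With $U=X$ uniform, that region contains $(R_0,R_1,R_{1e})=(\frac12,\frac12,0)$. The argument of Part 1, applied to $W_1$ and receiver 3, gives $2R_0+R_1\le1$.

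\subsection{Converse for Corollary \ref{cor2}}\label{type2}
We use the telescoping argument of \cite{ck}. Fix $k\in\{1,2\}$, and put $Q_i=(W_0,\mathbf Y_3^{i-1})$ and
\[
D(V)=I(\mathbf X;\mathbf Y_k|V)-I(\mathbf X;\mathbf Y_3|V),\qquad D_i(V)=I(X_i;Y_{k,i}|V)-I(X_i;Y_{3,i}|V).
\]
For $V=W_0$ or $V=(W_0,W_1)$, telescoping $H(\mathbf Y_3^i,\tilde{\mathbf Y}_k^{i+1}|V)$ over $i$ gives
\[
D(V)=\sum_iD_i(V,\mathbf Y_3^{i-1},\tilde{\mathbf Y}_k^{i+1}).
\]
Whenever $(V,V')\to X_i\to(Y_{k,i},Y_{3,i})$, the less noisy condition gives $D_i(V,V')\ge0$ and
\[
D_i(V)-D_i(V,V')=I(V';Y_{k,i}|V)-I(V';Y_{3,i}|V)\ge0 .
\]
Hence $D(W_0,W_1)\ge0$ and $D(W_0)\le\sum_iD_i(Q_i)$. By Fano's inequality, up to terms $o(n)$,
\begin{align*}
nR_0&\le I(W_0;\mathbf Y_3)\le\sum_iI(Q_i;Y_{3,i}),\\
nR_1&\le I(\mathbf X;\mathbf Y_k|W_0)=D(W_0)+\sum_iI(X_i;Y_{3,i}|Q_i)\le\sum_iI(X_i;Y_{k,i}|Q_i),\\
nR_{1e}&\le I(W_1;\mathbf Y_k|W_0)-I(W_1;\mathbf Y_3|W_0)=D(W_0)-D(W_0,W_1)\le\sum_iD_i(Q_i).
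\end{align*}
Choose $i$ uniformly, and set $U=(i,Q_i)$ and $X=X_i$. This pair does not depend on $k$, so it satisfies all the inequalities of Corollary \ref{cor2} up to $o(1)$.

\section{Conclusion}\label{concl}
The inner bound of Choo and Wong is false as printed. It is true under the two relations (A) and (B) used in its derivation, and neither relation suffices alone. The corrected bound of Theorem \ref{thm1} holds for every auxiliary distribution satisfying \eqref{markov}, and follows from one counting estimate and a collision bound. It is tight for the Type 2 model when both legitimate receivers are less noisy than the wiretapper. We do not claim that it, or the correction $\Delta$, is optimal in general. The outer bound \cite[Theorem 2]{cw} is also false as printed, and we have not given a replacement for it with 3 degraded message sets.

\end{document}
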